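\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assump}[theorem]{Assumption}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathsf{A}_K}
\newcommand{\proj}{\mathrm{proj}_{\Q}}
\newcommand{\dis}{\mathrm{dist}}
\newcommand{\gk}{\gamma_k}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{BinaryRelax Without Approximate Orthogonality:\\ An Optimal Second-Order Error Floor For Training With Quantized Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

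\begin{document}
\maketitle

\begin{abstract}
We study the convergence of BinaryRelax and BinaryConnect on non-convex losses. Yin et al. proved that these methods approach stationarity up to a noise floor, provided the iterates obey an approximate orthogonality condition. We first replace their floor by the optimal one, which is zero for unbiased gradients. We also show that their condition then forces the full gradient to vanish along the quantized iterates, so that it typically fails. Our main result dispenses with the condition. If the Hessian is $M$-Lipschitz and the quantization error has size $\Delta$, then on average the quantized weights stay within $O(\Delta)$ of their exponential moving average, and the gradient at this moving average has norm $O(M\Delta^2)$. The earlier floor for general non-convex losses is linear in $\Delta$. The bound is dimension-free, holds for deterministic rounding, and covers both phases of BinaryRelax. Finally, we prove that no method evaluating the loss only at quantized weights has a smaller floor, up to an absolute constant.
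\end{abstract}

\section{Introduction}\label{sec:intro}
A deep neural network whose weights take only a few values is cheap to store and to evaluate. Training one leads to the problem
\begin{equation}\label{eq:training}
\min_{x\in\R^n}\; h(x):=f(x)+\chi_\Q(x),
\end{equation}
where $f$ is a non-convex loss with $L$-Lipschitz gradient and $\chi_\Q$ is the indicator function of the set $\Q$ of quantized weights. The standard solver, BinaryConnect \cite{bc}, keeps float weights $y^k$ and updates them with a mini-batch gradient taken at their quantization:
\begin{equation}\label{eq:bc}
x^k=\proj(y^k),\qquad y^{k+1}=y^k-\gk\nabla f_k(x^k).
\end{equation}
The BinaryRelax method of Yin et al. \cite{yin} runs a relaxed version of (\ref{eq:bc}) in Phase I and (\ref{eq:bc}) itself in Phase II.

The main theorem of \cite{yin} concerns Phase II and the numbers $\alpha_k$ given by
$$
\alpha_k\|x^{k+1}-x^k\|^2=\|y^k-x^{k+1}\|^2-\|y^k-x^k\|^2 .
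$$
It assumes \emph{approximate orthogonality}, $0<\underline\alpha\le\alpha_k\le\bar\alpha$, and non-increasing learning rates below $\underline\alpha/(2L)$ with $\sum\gk=\infty$ and $\sum\gk^2<\infty$. If the gradient error has mean square at most $\sigma^2$, it gives $\E\|x^{k+1}-x^k\|^2\to0$ and
\begin{equation}\label{eq:old}
\liminf_{k\to\infty}\E[\dis(0,\partial h(x^k))^2]\le3\sigma^2\Big(\frac{4\bar\alpha}{\underline\alpha^2}+1\Big).
\end{equation}

It has since become clear that quantized weights usually keep oscillating \cite{long,nagel}, and that on a fixed grid they come to rest only under stringent conditions \cite{proxquant,eamaz}. Guarantees that allow oscillation have a floor depending on the size $\Delta$ of the quantization error. To our knowledge, the best one for general non-convex losses is that of Lin et al. \cite[Theorem 4.2]{lin}: a random one of the first $K$ iterates satisfies
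\begin{equation}\label{eq:lin}
\E\|\nabla f(x^k)\|^2=O(K^{-1/2}+L^2\Delta^2).
\end{equation}
Nikdan et al. \cite{eco} obtain a floor of this order for a related method and note that it cannot be avoided at a quantized point. Other results need more structure. Li et al. \cite{li} exploit a Lipschitz Hessian, but for convex losses and unbiased random rounding. An excess loss of order $\Delta^2$ is known for strongly convex losses \cite[Theorem 4.1]{lin}. Eamaz \cite{eamaz} obtains this order for a trained last layer, and for wide networks relative to the best last layer on the initial features. The methods in \cite{dockhorn,cage} modify the quantizer or the update.

In this paper, we determine how accurately the oscillating weights locate a critical point. Theorem~\ref{thm:orth} replaces the right side of (\ref{eq:old}) by the squared bias of the gradients, which is optimal, and shows that approximate orthogonality is rarely satisfied. Theorem~\ref{thm:main} removes that condition and treats both phases. For an $M$-Lipschitz Hessian, it shows that the quantized weights oscillate at distance $O(\Delta)$ around a computable point where the gradient has norm $O(M\Delta^2)$, whereas (\ref{eq:lin}) provides only $O(L\Delta)$. Proposition~\ref{prop:lower} gives a matching lower bound.

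Section~\ref{sec:br} describes the algorithm and our measure of stationarity. Section~\ref{sec:conv} states the results, and section~\ref{sec:rem} concludes. The proofs are collected in the appendix.

\subsection*{Notations}
We write $\|\cdot\|$ for the Euclidean or operator norm and $\partial$ for the limiting subdifferential. For a function of time, $|\cdot|_2$ is the $L^2$ norm. We put $t_K=\sum_{k<K}\gk$ and denote the average over a run by
$$
\A[a_k]:=\frac1{t_K}\sum_{k<K}\gk\,\E[a_k].
$$
Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line.

\section{BinaryRelax with Averaging}\label{sec:br}

\subsection{Quantization}
As in \cite{yin}, $\Q$ consists of the nonnegative multiples of the vectors in $\{\pm q_1,\dots,\pm q_m\}^n$, where $0\le q_1<\dots<q_m$ and $q_m>0$. Thus $\Q=\bigcup_{u\in\U}\R_+u$ for a finite set $\U=-\U$ of unit vectors spanning $\R^n$. On the convex cone
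$$
\mathcal C_u=\{y:\la y,u\ra\ge\la y,u'\ra\mbox{ for all }u'\in\U\},
$$
the point $\la y,u\ra u$ is a projection of $y$ onto $\Q$. Ties are broken by a fixed rule. Since $\U$ is symmetric and spanning,
$$
c_\Q:=\min_{\|y\|=1}\max_{u\in\U}\la y,u\ra>0,\qquad\mbox{and}\quad\la y,u\ra\ge c_\Q\|y\|\mbox{ on }\mathcal C_u .
$$

\subsection{Stationarity and Moreau envelope}
Near $x=su$ with $s>0$, the set $\Q$ is a line, so $\partial h(x)=\nabla f(x)+u^\perp$. Letting $s\to0$ to cover the origin, we get
\begin{equation}\label{eq:radial}
\dis(0,\partial h(su))\le|\la\nabla f(su),u\ra|\qquad(s\ge0),
\end{equation}
with equality for $s>0$. Hence (\ref{eq:old}) controls only the derivative with respect to the scaling factor. To control all directions while allowing for rounding, we use a Moreau envelope of the squared gradient norm,
$$
\Gamma_\rho(x):=\inf_{z\in\R^n}\;\|\nabla f(z)\|^2+\rho^2\|x-z\|^2,\qquad\rho>0 .
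$$
It is small when $x$ is close to a nearly critical point. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:compare}
\|\nabla f(x)\|^2\le(1+L^2/\rho^2)\,\Gamma_\rho(x).
\end{equation}

\subsection{Algorithm}
Both phases of BinaryRelax have the form
\begin{equation}\label{eq:br}
x^k=\frac{\lambda_k\,\proj(y^k)+y^k}{\lambda_k+1},\qquad y^{k+1}=y^k-\gk\nabla f_k(x^k).
\end{equation}
Here $y^0$, $\gk>0$ and $\lambda_k\in[0,\infty]$ are deterministic, and $\lambda_k=\infty$ means (\ref{eq:bc}). Alongside the iteration we record the moving average
\begin{equation}\label{eq:ema}
\bar x^0=y^0,\qquad\bar x^{k+1}=e^{-\rho\gk}\bar x^k+(1-e^{-\rho\gk})x^k .
\end{equation}
It is never fed back into (\ref{eq:br}).

\begin{rem}
With a Lipschitz Hessian, the gradient at an average differs from the average gradient by at most a multiple of the variance. This observation is familiar from full-precision optimization; see \cite{fang,cutkosky} for arguments of this kind and \cite{ahn} for moving averages. The difficulty here is that the variance is not known to be small, since the iterates may move quickly and the rounding errors may be arbitrarily correlated.
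\end{rem}

\section{Convergence Analysis}\label{sec:conv}

\subsection{Preliminaries}
The first two assumptions are those of \cite{yin} and are in force throughout.
\begin{assump}\label{as:smooth}
$f\ge0$, and $\nabla f$ is $L$-Lipschitz.
\end{assump}
\begin{assump}\label{as:noise}
$\E\|\nabla f_k(x^k)-\nabla f(x^k)\|^2\le\sigma^2$ for all $k$.
\end{assump}
Let $\mathcal F_k$ be generated by the mini-batches drawn before step $k$. We write
$$
\nabla f_k(x^k)=\nabla f(x^k)+b_k+\xi_k,\qquad\sigma_0^2:=\sup_k\E\|b_k\|^2\le\sigma^2,
$$
where $b_k$ is $\mathcal F_k$-measurable and $\E[\xi_k|\mathcal F_k]=0$. For independent uniform mini-batches, $\sigma_0=0$. The next assumption is used only where stated.
\begin{assump}\label{as:hess}
$\nabla^2f$ is $M$-Lipschitz, with $M>0$. We put $\omega(r)=\min\{Lr,Mr^2\}$.
\end{assump}

Under approximate orthogonality, functions defined cone by cone obey a descent inequality as soon as they agree to first order at the origin.

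\begin{lemma}[Gluing]\label{lem:glue}
Let (\ref{eq:bc}) satisfy $\alpha_k\ge\underline\alpha>0$, and write $x^k=\la y^k,u_k\ra u_k$ with $y^k\in\mathcal C_{u_k}$. For $u\in\U$, let $W_u$ have a $\Lambda$-Lipschitz gradient on $\mathcal C_u$, with $W_u(0)$ and $\nabla W_u(0)$ independent of $u$. Then $W_k=W_{u_k}(y^k)$ and $P_k=\nabla W_{u_k}(y^k)$ satisfy
\begin{gather*}
W_{k+1}\le W_k+\la P_k,y^{k+1}-y^k\ra+C\Lambda\|y^{k+1}-y^k\|^2,\\
\|P_{k+1}-P_k\|\le C\Lambda\|y^{k+1}-y^k\|,
\end{gather*}
where $C$ depends only on $\Q$ and $\underline\alpha$.
\end{lemma}

The next lemma is our main tool. It treats a gradient flow $Y$ whose gradient is evaluated at an arbitrarily displaced point $x$. The usual descent argument charges $L^2d^2$ for a displacement of size $d$. The lemma charges at most a multiple of $M^2d^4$.

\begin{lemma}[Adaptive averaging]\label{lem:avg}
Let Assumption~\ref{as:hess} hold, $0<\rho\le L$ and $T\ge1/\rho$. Let $x,\zeta:[0,T]\to\R^n$ and $d:[0,T]\to\R_+$ be bounded and measurable, and let $Y$ be a Lipschitz curve with
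$$
\dot Y=-\nabla f(x)+\zeta,\qquad\|x-Y\|\le d+\frac{\|\dot Y\|}{256L}\qquad\mbox{a.e.}
$$
Put $H=f(Y(0))+T\rho^4/M^2+\int_0^T(\omega(d)^2+\|\zeta\|^2)\,dt$. Then some Lipschitz curve $z$ satisfies
$$
\rho\|z(0)-Y(0)\|^2+\int_0^T\big(\|\nabla f(z)\|^2+\|\dot z\|^2+\rho^2\|x-z\|^2\big)\,dt\le CH .
$$
\end{lemma}

The last lemma splits the gradient noise into a small displacement and a small drift.

\begin{lemma}[Noise filtering]\label{lem:noise}
Let $\gk\le1/(4L)$, $\nu^0=0$ and $\nu^{k+1}=\nu^k-\gk\min\{L,M\|\nu^k\|\}\nu^k+\gk\xi_k$. Then
$$
\sum_{k<K}\gk\,\E[\omega(\|\nu^k\|)^2]\le2\mathcal N_K,\qquad\mathcal N_K:=L\sigma^2\sum_{k<K}\gk^2 .
$$
If $\E[\|\xi_k\|^3|\mathcal F_k]\le\sigma^3$ for all $k$, one may instead take
\begin{equation}\label{eq:third}
\mathcal N_K=\sum_{k<K}\big(M^{2/3}\sigma^{8/3}\gk^{7/3}+M\sigma^3\gk^3\big).
\end{equation}
\end{lemma}

\subsection{Main results}
We first sharpen (\ref{eq:old}) in its own setting. Neither $\bar\alpha$, nor monotonicity of $\gk$, nor the bound $\gk<\underline\alpha/(2L)$ is needed.

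\begin{theorem}\label{thm:orth}
Let (\ref{eq:bc}) satisfy $\alpha_k\ge\underline\alpha>0$ almost surely for all $k$, with $\sum\gk=\infty$ and $\sum\gk^2<\infty$. Then
$$
\limsup_{K\to\infty}\A[\dis(0,\partial h(x^k))^2]\le\sigma_0^2 .
$$
If $\sigma_0=0$, this average is $O(1/t_K)$, and moreover
$$
\lim_{k\to\infty}\E[\dis(0,\partial h(x^k))^2]=0,\qquad\lim_{K\to\infty}\A[\|\nabla f(x^k)\|^2]=0 .
$$
\end{theorem}

The bound $\sigma_0^2$ is attained for $f(x)=\|x\|^2/2$, $\nabla f_k(x)=x-\sigma_0u$ and $y^0=\sigma_0u$ with $u\in\U$. The last limit concerns the \emph{unconstrained} gradient. With unbiased sampling, the hypotheses of (\ref{eq:old}) can therefore hold only if $\inf_\Q\|\nabla f\|=0$. This is exceptional, since $\Q$ is a finite union of lines.

We now drop all conditions on $\alpha_k$. Quantization enters only through the oscillating part of its error,
$$
\mathcal O_K:=\inf_{p^0=0,\ p^1,\dots,p^K\in\R^n}\ \sum_{k<K}\Big(\gk M^2\|x^k-y^k-p^k\|^4+\frac{\|p^{k+1}-p^k\|^2}{\gk}\Big).
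$$
The infimum is taken separately for each realization. A constant error, for instance, gives bounded $\mathcal O_K$. The choice $p^k=0$ shows that always
\begin{equation}\label{eq:osc}
\mathcal O_K\le M^2\sum_{k<K}\gk\,\dis(y^k,\Q)^4 .
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:hess} hold. Fix $0<\eps\le L^2/M$, and run (\ref{eq:br})--(\ref{eq:ema}) with $\rho=\sqrt{M\eps}$, any $\{\lambda_k\}$, and $\gk\le1/(256L)$. With $\mathcal N_K$ as in Lemma~\ref{lem:noise}, put
$$
\mathcal B_K=\sigma_0^2+\frac{f(y^0)+\mathcal N_K+\E[\mathcal O_K]}{t_K}.
$$
Whenever $t_K\ge1/\rho$,
\begin{align}
\A[\Gamma_\rho(x^k)]&\le C(\eps^2+\mathcal B_K),\label{eq:main1}\\
\A\big[\|\nabla f(\bar x^k)\|+M\|x^k-\bar x^k\|^2\big]&\le C\Big(\eps+\frac{\mathcal B_K}{\eps}\Big)+\frac{\|\nabla f(y^0)\|}{\rho\,t_K}.\label{eq:main2}
\end{align}
\end{theorem}

\begin{corollary}\label{cor}
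In the setting of Theorem~\ref{thm:main}, let $\sigma_0=0$ and $\E[\dis(y^k,\Q)^4]\le\Delta^4$ for all $k$, where $0<\Delta\le L/M$.
\begin{itemize}
\item[(i)] If $\gk\to0$, $\sum\gk=\infty$ and $\rho=M\Delta$, then
$$
\limsup_{K\to\infty}\A[\|\nabla f(\bar x^k)\|]\le CM\Delta^2,\qquad\limsup_{K\to\infty}\A[\|x^k-\bar x^k\|^2]\le C\Delta^2 .
$$
\item[(ii)] If in addition $\|\nabla f\|^2\ge2\mu(f-\inf f)$ for some $0<\mu\le L$, then
$$
\limsup_{K\to\infty}\A[f(x^k)]-\inf f\le C\big(L\Delta^2+M^2\Delta^4/\mu\big).
$$
\item[(iii)] For every $\eps\in[M\Delta^2,L^2/M]$, a suitable constant learning rate brings the left side of (\ref{eq:main2}) below $C\eps$ in $O(\eps^{-4})$ steps. Under the third moment condition of Lemma~\ref{lem:noise}, $O(\eps^{-7/2})$ steps suffice. The implied constants depend only on $L,M,\sigma$ and $f(y^0)$.
\end{itemize}
\end{corollary}

By (\ref{eq:compare}), estimate (\ref{eq:main1}) with $\rho=M\Delta$ recovers the floor in (\ref{eq:lin}). In (ii), the bound (\ref{eq:lin}) would give $L^2\Delta^2/\mu$. So the condition number disappears from the leading term of the loss at the quantized weights themselves, without convexity. The exponent $7/2$ in (iii) matches the one known without quantization \cite{fang,cutkosky}.

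\begin{rem}
Weight decay yields an a priori value of $\Delta$. Suppose $\|\nabla f_k(x)-\eta x\|\le G$ for all $x,k$, and $0<\eta\gk\le1$. Splitting $y^k$ along and across its projection gives $\|y^k-\eta\gk x^k\|^2\le(1-\eta\gk c_\Q^2)\|y^k\|^2$. By induction, $\|y^k\|\le R:=\max\{\|y^0\|,2G/(\eta c_\Q^2)\}$, so $\dis(y^k,\Q)\le(1-c_\Q^2)^{1/2}R$.
\end{rem}

Both estimates in (i) have the right order, for every quantization set.

\begin{proposition}\label{prop:lower}
Let $n\ge2$ and $0<\Delta\le L/M$. There are losses $f_+,f_-$ satisfying Assumptions~\ref{as:smooth} and~\ref{as:hess} that coincide near $\Q$ and have the following properties.
\begin{itemize}
\item[(i)] For each constant learning rate $\gamma\le1/L$, iteration (\ref{eq:bc}) with exact gradients has an orbit of period two on which $\dis(y^k,\Q)\le\Delta$, $\|x^{k+1}-x^k\|\ge\Delta$ and $\dis(0,\partial h(x^k))>0$.
\item[(ii)] $\|\nabla f_\pm(z)\|\ge L\Delta/8$ whenever $\dis(z,\Q)\le\Delta/4$.
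\item[(iii)] $\|\nabla f_+(z)\|+\|\nabla f_-(z)\|\ge2cM\Delta^2$ for every $z\in\R^n$.
\end{itemize}
\end{proposition}

By (i), Theorem~\ref{thm:main} gives the floor $CM\Delta^2$ on these instances. By (ii), a point with gradient $o(L\Delta)$ must be at distance at least $\Delta/4$ from the quantized weights. Finally, a method that sees only values and derivatives of the loss on $\Q$ has the same output distribution for $f_+$ and $f_-$. By (iii), its expected gradient norm is at least $cM\Delta^2$ for one of them, however long it runs.

\section{Concluding Remarks}\label{sec:rem}
We showed that BinaryRelax locates approximate critical points of a non-convex loss to second order in the quantization error, and that gradients at quantized weights permit nothing better. The proof of Theorem~\ref{thm:main} uses no property of the quantizer. It therefore applies equally to layer-wise scaling, fixed grids and inexact projections. The accurate point is the moving average, which is in general not quantized, and the gain over (\ref{eq:lin}) requires $M\Delta$ to be small compared with $L$. Proposition~\ref{prop:lower} shows that both restrictions are necessary. We have not optimized the absolute constants.

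\section*{Appendix: Technical proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Lemma~\ref{lem:glue}]
If $u_{k+1}=u_k$, both claims follow from smoothness on the convex set $\mathcal C_{u_k}$. Suppose $u_{k+1}\ne u_k$. Adding $0\le\|y^{k+1}-x^k\|^2-\|y^{k+1}-x^{k+1}\|^2$ to the definition of $\alpha_k$ gives
$$
\underline\alpha\|x^{k+1}-x^k\|^2\le2\la y^{k+1}-y^k,x^{k+1}-x^k\ra .
$$
For $s,s'\ge0$ and unit vectors $u,u'$,
$$
\|su-s'u'\|^2=(s-s')^2+ss'\|u-u'\|^2\ge\tfrac14\|u-u'\|^2(s+s')^2 .
$$
Since $\U$ is finite and $c_\Q\|y^j\|\le\|x^j\|$, we obtain $\|y^k\|+\|y^{k+1}\|\le C\|y^{k+1}-y^k\|$. On $\mathcal C_u$, the function $W_u$ differs from the common affine function $W_u(0)+\la\nabla W_u(0),y\ra$ by at most $\Lambda\|y\|^2/2$, and their gradients differ by at most $\Lambda\|y\|$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
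The curve $z$ will be a moving average of $x$ whose rate grows with $M$ times the spread of the points being averaged. This is the scaling of cubic regularization \cite{cubic}. The window must shrink before a burst of fast motion arrives, so we select it by a fixed point argument.

\emph{Step 1: a starting point with small gradient.}
Put $F=f(Y(0))$, and let $\phi$ solve $\dot\phi=-\nabla f(\phi)$ with $\phi(0)=Y(0)$. Since $\int_0^\infty\|\nabla f(\phi)\|^2\le F$, there is $T_0\in[0,1/\rho]$ for which $Y_*=\phi(T_0)$ satisfies
$$
\|\nabla f(Y_*)\|^2\le\rho F,\qquad f(Y_*)\le F .
$$
For $t\in[-T_0,0)$ set $x(t)=Y(t)=\phi(-t)$, $d=0$ and $\zeta=2\nabla f(x)$. The two hypotheses on $Y$ now hold on $I=[-T_0,T]$, and $\int\|\zeta\|^2$ has grown by at most $4F$. The added points lie within $\sqrt{F/\rho}$ of $Y(0)$. Below, $L^2$ norms are taken over $I$.

\emph{Step 2: the window.}
Let $\mathcal K$ be the set of $\frac1{16}$-Lipschitz functions $\tau:I\to[\frac1{16L},\frac1{16\rho}]$. It is convex and compact in $C(I)$. Given $\tau\in\mathcal K$, put $\beta=1/\tau$ and solve
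\begin{equation}\label{eq:filter}
\dot z=\beta(x-z),\qquad\dot g=\beta(\nabla f(x)-g),\qquad\dot V=\beta(\|x-z\|^2-V)
\end{equation}
with initial values $Y_*$, $\nabla f(Y_*)$ and $0$. Consider the probability measure that gives mass $\exp(-\int_{-T_0}^t\beta)$ to $Y_*$ and mass $\beta(s)\exp(-\int_s^t\beta)\,ds$ to $x(s)$ for $s\le t$. Its mean is $z(t)$, its variance is $V(t)$, and the mean of $\nabla f$ under it is $g(t)$. The linear term in the Taylor expansion of $\nabla f$ at $z(t)$ has mean zero. Together with the Lipschitz bound on $\nabla f$, this yields
\begin{equation}\label{eq:jensen}
\|g-\nabla f(z)\|\le\min\{L\sqrt V,\ MV/2\}.
\end{equation}
Define
$$
a(t)=16\min\{L,\ \rho+M\sqrt{V(t)}\},\qquad(\mathcal T\tau)(t)=\min_{s\in I}\Big\{\frac1{a(s)}+\frac{|t-s|}{16}\Big\}.
$$
As $16\rho\le a\le16L$, the map $\mathcal T$ sends $\mathcal K$ into itself. It is continuous, because the solution of (\ref{eq:filter}) depends continuously on $\beta$ in the uniform norm. By Schauder's theorem, a continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point. We fix $\tau=\mathcal T\tau$. In particular,
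$$
16\rho\le a\le\beta\le16L,\qquad|\dot\tau|\le\tfrac1{16}.
$$

\emph{Step 3: descent.}
Let $D^2=|\nabla f(z)|_2^2+|\dot z|_2^2<\infty$. Integrating $\frac d{dt}(\beta V)=\|\dot z\|^2-(1+\dot\tau)\beta^2V$ gives
\begin{equation}\label{eq:var}
\frac{15}{16}\int_I\beta^2V+\beta(T)V(T)\le|\dot z|_2^2 .
\end{equation}
By (\ref{eq:jensen}) and $a\le\beta$, we have $\|g-\nabla f(z)\|\le\beta\sqrt V/16$. Therefore
\begin{equation}\label{eq:gap}
|g-\nabla f(z)|_2\le D/10 .
\end{equation}
Next we show that $\dot z$ is close to $-g$. Put $U=\tau g+Y-z$. Direct computation gives
$$
g+\dot z=\beta U+\beta(x-Y),\qquad\dot U=\psi-\beta U,\qquad\psi:=\dot\tau g+\zeta-\beta(x-Y).
$$
Hence
$$
\frac d{dt}(\beta\|U\|^2)=2\la\beta U,\psi\ra-(2+\dot\tau)\|\beta U\|^2\le2\|\psi\|^2-\|\beta U\|^2 .
$$
Initially $\beta\|U\|^2=\tau\|\nabla f(Y_*)\|^2\le F$. So $|\beta U|_2\le\sqrt2|\psi|_2+\sqrt F$, and
$$
|g+\dot z|_2\le\tfrac{\sqrt2}{16}|g|_2+\sqrt2|\zeta|_2+(1+\sqrt2)|\beta(x-Y)|_2+\sqrt F .
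$$
Inserting $|g|_2\le|g+\dot z|_2+D$ and rearranging, we get
\begin{equation}\label{eq:track}
|g+\dot z|_2\le D/10+3\big(|\zeta|_2+|\beta(x-Y)|_2+\sqrt F\big).
\end{equation}
The chain rule gives $D^2=|\nabla f(z)+\dot z|_2^2+2f(Y_*)-2f(z(T))$. With (\ref{eq:gap}) and (\ref{eq:track}), this implies
$$
D\le D/5+3|\zeta|_2+3|\beta(x-Y)|_2+5\sqrt F .
$$
Since $\|\dot Y\|\le\|\nabla f(z)\|+L\|x-z\|+\|\zeta\|$ and $\beta\le16L$,
$$
\beta\|x-Y\|\le\beta d+\tfrac1{16}\|\nabla f(z)\|+\tfrac1{256}\|\dot z\|+\tfrac1{16}\|\zeta\| .
$$
Because $3\cdot\frac{17}{256}<\frac15$, the terms containing $D$ can be absorbed, leaving
\begin{equation}\label{eq:D}
D^2\le C\big(H+|\beta d|_2^2\big).
\end{equation}

\emph{Step 4: the window is rarely short.}
We claim that
\begin{equation}\label{eq:beta}
\int_I\beta^4\le C(T\rho^4+M^2D^2).
\end{equation}
Extend $\tau$ and $V$ to $I'=[-T_0,T+1/\rho]$ by $\tau=\tau(T)$ and $\dot V=-\beta V$ for $t>T$. Define $a$ on $I'$ by the same formula as before, and let $a=0$ outside $I'$. Then $a\le\beta$ on $I'$, and $\int_{I'}\beta^2V\le2D^2$ by (\ref{eq:var}). The quantity $16\min\{L,M\sqrt V\}$ is at most $\beta$ and at most $16M\sqrt V$, so $a^4\le C(\rho^4+M^2\beta^2V)$. As $I'$ has length at most $3T$,
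$$
\int_\R a^4\le C(T\rho^4+M^2D^2).
$$
Fix $t\in I$, and let $s$ attain the minimum defining $\tau(t)=(\mathcal T\tau)(t)$. Then
$$
1/a(s)\ge\tau(s)\ge\tau(t)-|t-s|/16=1/a(s),
$$
so equality holds throughout. On $J=[s,s+\tau(s)]\subset I'$ we have $\tau\ge\tau(s)/2$ and $\dot V\ge-\beta V$. Thus $V\ge e^{-2}V(s)$ and $a\ge a(s)/e$ on $J$, which gives $\int_Ja\ge1/e$. Every point of $J$ is within $|t-s|+\tau(s)\le16\tau(t)$ of $t$. Consequently,
$$
a^*(t):=\sup_{r>0}\frac1{2r}\int_{t-r}^{t+r}a\ \ge\ \frac{\beta(t)}{32e}.
$$
The Hardy--Littlewood maximal inequality $\int_\R(a^*)^4\le C\int_\R a^4$ \cite[Chapter I, Theorem 1]{stein} now proves (\ref{eq:beta}).

\emph{Step 5: conclusion.}
Let $\kappa>0$. Where $\omega(d)=Ld$, we have $\beta^2d^2\le256\,\omega(d)^2$. Elsewhere $\omega(d)=Md^2$, and Young's inequality gives $\beta^2d^2\le\kappa\beta^4/M^2+\omega(d)^2/(4\kappa)$. By (\ref{eq:D}) and (\ref{eq:beta}),
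$$
D^2\le C(1+\kappa+\kappa^{-1})H+C\kappa D^2 .
$$
A small absolute $\kappa$ gives $D^2\le CH$. Finally, $\rho\|x-z\|\le\|\dot z\|$, and $z(0)$ is a mean of points within $\sqrt{F/\rho}$ of $Y(0)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $\Omega(\nu)=\int_0^{\|\nu\|}\omega(r)\,dr$. Its gradient is $\min\{L,M\|\nu\|\}\nu$, which has norm $\omega(\|\nu\|)$ and is $2\min\{L,Mr\}$-Lipschitz on the ball of radius $r$ about the origin. Write $\omega_k=\omega(\|\nu^k\|)$. The point $\nu'=\nu^k-\gk\nabla\Omega(\nu^k)$ satisfies $\|\nu'\|\le\|\nu^k\|$ and $\Omega(\nu')\le\Omega(\nu^k)-\frac34\gk\omega_k^2$. Expanding $\Omega$ at $\nu'$ and using $\E[\xi_k|\mathcal F_k]=0$, we get
$$
\E\,\Omega(\nu^{k+1})\le\E\,\Omega(\nu^k)-\tfrac34\gk\E\,\omega_k^2+\gk^2\,\E\big[\|\xi_k\|^2\min\{L,M\|\nu^k\|+M\gk\|\xi_k\|\}\big].
$$
The last term is at most $L\sigma^2\gk^2$, and summation proves the first claim. Under the third moment condition, we use $\min\{L,M\|\nu^k\|\}\le\sqrt{M\omega_k}$ and Young's inequality to bound the last term by
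$$
\gk^2\sigma^2\,\E\sqrt{M\omega_k}+M\sigma^3\gk^3\le\tfrac14\gk\E\,\omega_k^2+M^{2/3}\sigma^{8/3}\gk^{7/3}+M\sigma^3\gk^3 .
$$
Summation proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orth}]
Fix $\delta\in(0,\frac14]$. In this proof $C$ may depend on $\delta$ and on the data of the problem, but not on $k$, $K$ or the parameter $\kappa\in[0,1]$ below.

\emph{Step 1: a Lyapunov function.}
Let $v=\nabla f(0)$ and $s_0=\delta\|v\|/(4L)$. If $v=0$, set $\varphi=0$. Otherwise, choose a smooth $\varphi:\R\to[0,1]$ that equals $1$ near $0$, vanishes on $[s_0,\infty)$, and satisfies $|s\varphi'(s)|\le\delta c_\Q/8$. A slowly varying function of $\log s$ will do. For $y=su+w$ with $w\perp u$, define
$$
W_u(y)=f(su+\kappa w)+(1-\kappa)\varphi(s)^2\la v,w\ra+\|v\|s_0/c_\Q .
$$
On $\mathcal C_u$ we have $\|w\|\le s/c_\Q$. So $W_u(y)\ge f(su+\kappa w)\ge0$ there, and the middle term vanishes outside a bounded part of the cone. Hence $\nabla W_u$ is Lipschitz on $\mathcal C_u$, uniformly in $\kappa$. Also $\nabla W_u(0)=v$, so Lemma~\ref{lem:glue} applies.

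Let $y\in\mathcal C_u$, $G=\nabla f(su)$, $\Pi=I-uu^\top$, $\psi=\kappa+(1-\kappa)\varphi(s)^2$ and $B=uu^\top+\psi\Pi$. Then
\begin{align*}
\nabla W_u(y)-BG={}&(uu^\top+\kappa\Pi)\big(\nabla f(su+\kappa w)-G\big)\\
&+(1-\kappa)\varphi^2\,\Pi(v-G)+2(1-\kappa)\varphi\varphi'\la v,w\ra u .
\end{align*}
Each of the three terms is $B^{1/2}$ times a vector. The first vector has norm at most $L\kappa\|w\|$. The other two vanish unless $s<s_0$. In that case $\|v-G\|\le\delta\|v\|/4$, each has norm at most $\frac\delta4\sqrt\psi\|v\|$, and $\|v\|\le2\|G\|$. With $a=\|B^{1/2}G\|\ge\sqrt\psi\|G\|$, we conclude that
\begin{equation}\label{eq:P}
\nabla W_u(y)=B^{1/2}(B^{1/2}G+r),\qquad\|r\|\le\delta a+L\kappa\|w\| .
\end{equation}
Moreover, $a^2\ge\kappa\|G\|^2$, and $a\ge|\la G,u\ra|\ge\dis(0,\partial h(su))$ by (\ref{eq:radial}). Write $a_k,G_k,w_k$ for these quantities at $y^k$.

\emph{Step 2: the averaged bound.}
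Take $\kappa=0$. By (\ref{eq:P}),
$$
\la P_k,G_k+b_k\ra\ge(1-\delta)a_k^2-(1+\delta)a_k\|b_k\|\ge\tfrac{1-3\delta}2a_k^2-\tfrac{1+\delta}2\|b_k\|^2 .
$$
Since $f\ge0$ is $L$-smooth, $\|G_k\|^2\le2Lf(x^k)\le2LW_k$. Lemma~\ref{lem:glue} therefore gives
$$
\E W_{k+1}\le\E W_k-\tfrac{1-3\delta}2\gk\E a_k^2+\tfrac{1+\delta}2\gk\sigma_0^2+C\gk^2(1+\E W_k).
$$
As $\sum\gk^2<\infty$, iterating this inequality yields $\E W_k\le C(1+\sigma_0^2t_k)$. Summing it then gives
\begin{equation}\label{eq:sum}
(1-3\delta)\sum_{k<K}\gk\E a_k^2\le C+(1+\delta)\sigma_0^2t_K+C\sigma_0^2\sum_{k<K}\gk^2t_k .
\end{equation}
The last sum is $o(t_K)$ by Kronecker's lemma. Dividing by $t_K$ and letting $K\to\infty$ and then $\delta\to0$ proves the first claim.

\emph{Step 3: the last iterate.}
From now on $\sigma_0=0$ and $\delta=\frac14$. Then $\E\|\nabla f_k(x^k)\|^2$ is bounded, and (\ref{eq:sum}) gives $\sum\gk\E a_k^2<\infty$. This is the $O(1/t_K)$ bound. Let $\pi_k=(\E\|P_k\|^2)^{1/2}$. We have $\sum\gk\pi_k^2<\infty$ by (\ref{eq:P}), and $|\pi_{k+1}-\pi_k|\le C\gk$ by Lemma~\ref{lem:glue}. Hence $|\pi_{k+1}^3-\pi_k^3|\le C\gk(\pi_k^2+\gk^2)$ is summable, so $\pi_k$ converges. Its limit is $0$ because $\sum\gk=\infty$. Thus $\E a_k^2\le2\E\la P_k,G_k\ra\le C\pi_k\to0$.

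\emph{Step 4: the full gradient.}
Let $S_K^2=\max_{k\le K}\E\|x^k\|^2$. Apply Lemma~\ref{lem:glue} to the functions $\frac12\la y,u\ra^2$, whose gradient at $y^k$ is $x^k$. Since $|\la x^k,G_k\ra|\le\|x^k\|a_k$,
$$
S_K^2\le C+2S_K\sum_{k<K}\gk(\E a_k^2)^{1/2}.
$$
The Cauchy--Schwarz inequality, applied to the tails of $\sum\gk\E a_k^2<\infty$, shows that the last sum is $o(\sqrt{t_K})$. Hence $S_K=o(\sqrt{t_K})$.

Now use $W_u$ with $\kappa>0$. By (\ref{eq:P}),
$$
\la P_k,G_k\ra\ge\tfrac12a_k^2-L^2\kappa^2\|w_k\|^2\ge\tfrac\kappa2\|G_k\|^2-C\kappa^2\|x^k\|^2 .
$$
Summing the inequality of Lemma~\ref{lem:glue} gives $\kappa\sum_{k<K}\gk\E\|G_k\|^2\le C+C\kappa^2t_KS_K^2$. With $\kappa=1/(1+S_K\sqrt{t_K})$, we obtain $\sum_{k<K}\gk\E\|G_k\|^2\le C(1+S_K\sqrt{t_K})=o(t_K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a realization and vectors $p^0=0,p^1,\dots,p^K$, and let $T=t_K$. As in perturbed iterate analysis \cite{mania}, we follow a shifted sequence. Let $Y$ be the piecewise linear curve with $Y(t_k)=y^k+\nu^k+p^k$, where $\nu^k$ is from Lemma~\ref{lem:noise}. On $[t_k,t_{k+1})$ set $x(t)=x^k$ and
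$$
d(t)=\|x^k-y^k-p^k\|+\|\nu^k\|,\qquad\zeta(t)=\frac{p^{k+1}-p^k}{\gk}-b_k-\min\{L,M\|\nu^k\|\}\nu^k .
$$
The noise $\xi_k$ cancels in $\dot Y$, and $\gk\le1/(256L)$, so the hypotheses of Lemma~\ref{lem:avg} hold. Since $\rho^4/M^2=\eps^2$ and $\omega(r+r')\le4\omega(r)+4\omega(r')$, we have $H\ge T\eps^2$ and
$$
\inf_pH\le H_*:=f(y^0)+T\eps^2+C\mathcal O_K+C\sum_{k<K}\gk\big(\|b_k\|^2+\omega(\|\nu^k\|)^2\big).
$$
By Lemma~\ref{lem:noise}, $\E H_*\le CT(\eps^2+\mathcal B_K)$. Lemma~\ref{lem:avg} gives $\sum_{k<K}\gk\Gamma_\rho(x^k)\le CH$. Taking the infimum over $p$ and then the expectation proves (\ref{eq:main1}). The curve $z$ has been eliminated before the expectation is taken, so it need not be adapted or measurable in the realization.

For (\ref{eq:main2}), let $(\bar x,\bar g,\bar V)$ solve (\ref{eq:filter}) on $[0,T]$ with the constant rate $\beta=\rho$ and initial values $(y^0,\nabla f(y^0),0)$. Then $\bar x(t_k)=\bar x^k$. The difference $w=z-\bar x$ satisfies $\dot w=\dot z-\rho(x-z)-\rho w$, so
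$$
\frac d{dt}\,\rho\|w\|^2\le\|\dot z-\rho(x-z)\|^2-\rho^2\|w\|^2 .
$$
By Lemma~\ref{lem:avg}, $\rho^2|w|_2^2\le CH$. Integrating the equation for $\bar V$ as well, we get
\begin{equation}\label{eq:spread}
\rho^2|x-\bar x|_2^2\le CH,\qquad M\int_0^T\bar V\le M|x-\bar x|_2^2\le CH/\eps .
\end{equation}
The function $\bar U=\bar g+\rho(Y-\bar x)$ has derivative $\rho\,(\zeta-\rho(x-Y)-\bar U)$ and starts at $\nabla f(y^0)$. Variation of constants gives
$$
\int_0^T\|\bar U\|\le\frac{\|\nabla f(y^0)\|}\rho+\int_0^T\big(\|\zeta\|+\rho\|x-Y\|\big).
$$
Using (\ref{eq:jensen}) for $(\bar x,\bar g,\bar V)$, we deduce
$$
\int_0^T\|\nabla f(\bar x)\|\le\frac{\|\nabla f(y^0)\|}\rho+\int_0^T\big(\|\zeta\|+2\rho\|x-Y\|+\rho\|x-\bar x\|\big)+\frac M2\int_0^T\bar V .
$$
Distinguishing $d\le\rho/M$ from $d>\rho/M$ shows that $\rho d\le\eps+\omega(d)$. Hence
$$
\rho\|x-Y\|\le\eps+\omega(d)+\|\nabla f(z)\|+\rho\|x-z\|+\|\zeta\| .
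$$
So the middle integrand has $L^2$ norm at most $C\sqrt H$, and its integral is at most $C\sqrt{TH}\le CH/\eps$. The last integral is bounded in (\ref{eq:spread}).

It remains to return to discrete time. On $[t_k,t_{k+1})$ we have $x^k-\bar x(t)=e^{-\rho(t-t_k)}(x^k-\bar x^k)$. Therefore $\|x^k-\bar x^k\|\le2\|x(t)-\bar x(t)\|$ and $\|\nabla f(\bar x^k)-\nabla f(\bar x(t))\|\le\rho\|x(t)-\bar x(t)\|$. Altogether,
$$
\sum_{k<K}\gk\big(\|\nabla f(\bar x^k)\|+M\|x^k-\bar x^k\|^2\big)\le\frac{\|\nabla f(y^0)\|}\rho+\frac{CH}\eps .
$$
Take the infimum over $p$, then the expectation, and divide by $T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By (\ref{eq:osc}), $\E[\mathcal O_K]\le t_KM^2\Delta^4$. In (i), $\eps=M\Delta^2$ and $\mathcal N_K/t_K\to0$, so $\limsup\mathcal B_K\le\eps^2$ and (\ref{eq:main2}) applies.

For (ii), smoothness gives, for all $x$ and $z$,
$$
f(x)-\inf f\le f(z)-\inf f+\frac{\|\nabla f(z)\|^2}{2L}+L\|x-z\|^2\le\frac{\|\nabla f(z)\|^2}\mu+L\|x-z\|^2 .
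$$
Thus $f-\inf f\le(1/\mu+L/\rho^2)\Gamma_\rho$, and (\ref{eq:main1}) applies.

For (iii), take respectively
$$
\gamma=\min\Big\{\frac1{256L},\frac{\eps^2}{L\sigma^2}\Big\}\qquad\mbox{or}\qquad\gamma=\min\Big\{\frac1{256L},\frac{\eps^{3/2}}{\sigma^2\sqrt M},\frac\eps{\sigma^{3/2}\sqrt M}\Big\},
$$
using (\ref{eq:third}) in the second case. Then $\mathcal N_K\le2\eps^2t_K$. The right side of (\ref{eq:main2}) is at most $C\eps$ once $\gamma K\ge\max\{f(y^0)/\eps^2,\ 1/\rho,\ \|\nabla f(y^0)\|/(\rho\eps)\}$. Since $\rho=\sqrt{M\eps}$ and $\|\nabla f(y^0)\|^2\le2Lf(y^0)$, this maximum is $O(\eps^{-2})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $u_\pm=\cos\phi\,e_1\pm\sin\phi\,e_2$, with $e_1,e_2$ orthonormal, be two distinct elements of $\U$ forming the smallest angle $2\phi$. Since $\U=-\U$ and $n\ge2$, we have $0<\phi\le\pi/4$. By the triangle inequality for angles, a vector at angle at most $\phi$ from $u_\pm$ lies in $\mathcal C_{u_\pm}$, and its projection is unique if the angle is smaller than $\phi$. Put $s=\Delta\cot\phi$ and $z_*=s\cos\phi\,e_1$. Then $\dis(z_*,\Q)=\Delta\cos^2\phi\ge\Delta/2$.

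Fix a smooth function $\vartheta$ equal to $1$ on $[0,\frac1{64}]$ and to $0$ on $[\frac1{16},\infty)$. Let $\psi(w)=c_1\la w,e_1\ra\vartheta(\|w\|^2)$. For a small absolute $c_1>0$, the function $\psi$ and its first three derivatives are bounded by $\frac12$ in operator norm. Define
$$
f_\pm(x)=\frac L4\|x-z_*\|^2+M\Delta^3\Big(1\pm\psi\Big(\frac{x-z_*}\Delta\Big)\Big).
$$
Since $M\Delta\le L$, both functions satisfy the assumptions. Where $\|x-z_*\|\ge\Delta/4$, they coincide and have gradient $\frac L2(x-z_*)$. This proves (ii).

If $\|z-z_*\|\le\Delta/8$, then $\|\nabla f_+(z)-\nabla f_-(z)\|=2c_1M\Delta^2$. Otherwise $\|\nabla f_+(z)+\nabla f_-(z)\|=L\|z-z_*\|\ge M\Delta^2/8$. This proves (iii).

For (i), let $\theta=\gamma L/4$ and
$$
y_\pm=(1-\theta)\frac s{\cos\phi}\,e_1+\theta su_\pm .
$$
The angle between $y_\pm$ and $u_\pm$ is smaller than $\phi$, and $\la y_\pm,u_\pm\ra=s$. So $\proj(y_\pm)=su_\pm$ and $\dis(y_\pm,\Q)=(1-\theta)\Delta$. At $su_\pm$, both losses have gradient $\pm\frac L2s\sin\phi\,e_2$. One step of (\ref{eq:bc}) therefore maps $y_\pm$ to $y_\mp$. Along this orbit, $\|x^{k+1}-x^k\|=2\Delta\cos\phi\ge\Delta$, and $\dis(0,\partial h(x^k))=\frac L2s\sin^2\phi>0$ by the equality case of (\ref{eq:radial}).
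\end{proof}

\end{document}
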